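\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Di}{\Delta_{i,\min}}
\newcommand{\Rl}{R_T^{\mathrm{loop}}}

\title{A short regret analysis for the combinatorial semi-bandit with known covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a combinatorial semi-bandit, a learner pulls $m$ arms at a time and sees the reward of each. Degenne and Perchet proved a regret bound for their algorithm OLS-UCB that interpolates between independent and arbitrarily correlated arms. We give a short, self-contained proof of this bound, for the same algorithm and tuning and with smaller constants. The main observation is that the regularizer of OLS-UCB is the cost of perturbing the parameter of a Chernoff bound by independent multiplicative noise. The confidence bound then follows from Jensen's and Markov's inequalities, with no peeling, Gaussian integral or determinant. The rest of the regret reduces to three one-dimensional integrals. The proof also replaces the additive term of order $\Delta_{\min}^{-2}$ by one of order $\Delta_{\min}^{-1}$, which yields a gap-free bound of order $\sqrt{T\log T}$.
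\end{abstract}

\section{Introduction and setting}

When a bandit algorithm pulls several arms at once, the uncertainty on their total reward depends on how they are correlated. Kveton et al.\ \cite{kveton} treated the worst case and Combes et al.\ \cite{combes} the independent case. The main result of Degenne and Perchet \cite[Theorem~2]{dp} covers the whole range between the two with one algorithm, OLS-UCB. Its proof goes through ten lemmas and the tuning of four auxiliary sequences. The purpose of this paper is to give a direct proof.

The setting is that of \cite{dp}. There are $d$ arms and a set $\mathcal{A}\subset\{0,1\}^d$ of actions, which we also view as sets of arms. Every action contains $m$ arms and every arm belongs to some action. At stage $t\geq1$ the algorithm uses its past observations to select $A_t\in\mathcal{A}$. It earns $A_t^\top X_t$ and sees the coordinates $X_t^{(i)}$ for $i\in A_t$. The vectors $X_t$ are i.i.d.\ with mean $\mu\in\R^d$.

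Fix an action $A^*$ that maximizes $A^\top\mu$. The gap of an action $A$ is $\Delta_A=(A^*-A)^\top\mu$, and the regret is $R_T=\sum_{t=1}^T\Delta_t$, where $\Delta_t=\Delta_{A_t}$. We assume that some gap is positive, as there is no regret otherwise. The smallest and largest positive gaps are $\Delta_{\min}$ and $\Delta_{\max}$, and $\Di$ is the smallest positive gap of an action containing $i$ ($+\infty$ if there is none). Allowing zero gaps in this last minimum, as \cite{dp} does, would only weaken the bounds.

For a matrix $M$ with entries $M^{(ij)}$, let $\Sigma_M$ be its diagonal part. Let $I_A$ be the diagonal matrix with diagonal $A$, and let $M_A=I_AMI_A$. We write $x_+=\max\{x,0\}$, and $\Vert v\Vert_M=\sqrt{v^\top Mv}$ when $M$ is positive semi-definite.

The noise $\eta_t=X_t-\mu$ is subgaussian: for some positive semi-definite matrix $C$,
\begin{align}\label{eq:subg}
\forall u\in\R^d,\quad \E[e^{u^\top\eta_t}]\leq e^{\frac12u^\top Cu}\:.
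\end{align}
The algorithm is given a positive semi-definite matrix $\Gamma$ with non-negative entries such that $u^\top Cu\leq u^\top\Gamma u$ for all $u\in\R_+^d$. In particular, $C^{(ii)}\leq\Gamma^{(ii)}$.

\section{OLS-UCB and its analysis}

\subsection{Algorithm and regret bound}

Let $n_t^{(ij)}$ be the number of stages $s<t$ with $i,j\in A_s$, and let $n_t^{(i)}=n_t^{(ii)}$. For a parameter $\lambda>0$, set
\begin{align*}
D_t=\sum_{s<t}I_{A_s}\:,\quad S_t=\sum_{s<t}I_{A_s}\eta_s\:,\quad V_t=\sum_{s<t}\Gamma_{A_s}\:,\quad W_t=V_t+\lambda\Sigma_{V_t}\:.
\end{align*}
Once all arms have been pulled, the vector of their empirical means is $\hat\mu_t=\mu+D_t^{-1}S_t$. The exploration term of OLS-UCB (Algorithm~\ref{algo}) is
\begin{align*}
E_t(A)&=\sqrt{2f(t)}\,\Vert D_t^{-1}A\Vert_{W_t}\:,\\
f(t)&=\log t+(m+2)\log\log t+\frac m2\log\Big(1+\frac e\lambda\Big)\:.
\end{align*}
Since $\Sigma_{V_t}=\Sigma_\Gamma D_t$, this is exactly the term used in \cite{dp}.

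\begin{algorithm}
\caption{OLS-UCB \cite{dp}.}
\label{algo}
\begin{algorithmic}[1]
\Require The matrix $\Gamma$ and $\lambda>0$.
\State Initialization: at stages $1,\ldots,t_0$, play actions that together cover all arms.
\State Loop: at each stage $t>t_0$, play $A_t\in\arg\max_{A\in\mathcal{A}}A^\top\hat\mu_t+E_t(A)$.
\end{algorithmic}
\end{algorithm}

Let $\Rl=\sum_{t_0<t\leq T}\Delta_t$ be the regret of the loop, so that $R_T\leq\Rl+t_0\Delta_{\max}$. There are at least two actions, hence $t_0\geq2$. The loop thus involves only stages $t\geq3$, where $f$ is positive and increasing.

Let $\gamma\in[0,1]$ be such that $\Gamma^{(ij)}\leq\gamma\sqrt{\Gamma^{(ii)}\Gamma^{(jj)}}$ for all distinct arms $i,j$ pulled together up to stage $T$.\footnote{We treat $\gamma$ as a constant. In \cite{dp} it is the smallest such number, which may depend on the run. It enters the proof only through Lemma~\ref{lem:var}, which holds on every run and is affine in $\gamma$. For a random $\gamma$, all results therefore hold with $\E[\gamma]$ in its place.}

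\begin{theorem}\label{th:main}
For all $\lambda>0$ and $T\geq3$, OLS-UCB satisfies
\begin{align*}
\E[\Rl]\leq{}&8f(T)\sum_{i\in[d]}\frac{\Gamma^{(ii)}}{\Di}\Big((\lambda+1-\gamma)(1+\log(8m))+8\gamma m\Big)\\
&+8m\sum_{i\in[d]}\frac{C^{(ii)}}{\Di}+2\Delta_{\max}\:.
\end{align*}
\end{theorem}

With $\ell=\max\{1,\lceil\frac{\log m}{1.6}\rceil\}$, the bound of Degenne and Perchet is
\begin{align*}
B_T={}&16f(T)\sum_{i\in[d]}\frac{\Gamma^{(ii)}}{\Di}\Big(5(\lambda+1-\gamma)\ell^2+45\gamma m\Big)\\
&+\frac{8dm^2\max_i\{C^{(ii)}\}\Delta_{\max}}{\Delta_{\min}^2}+4\Delta_{\max}\:.
\end{align*}
They state it for $\E[R_T]$, but their proof applies the maximization rule at every stage that it counts, so it concerns $\Rl$. The initialization cannot be included for free in general. Take $m=1$, $d=T=6$, five arms with gap $1$ and $C=\Gamma=\sigma^2I$. Pulling each arm once costs $5$, whereas $B_6\to4$ as $\sigma\to0$. The next corollary gives their theorem with this necessary reading, and a condition under which the initialization is covered as well.

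\begin{corollary}[Theorem 2 of \cite{dp}]\label{cor:dp}
For all $\lambda>0$ and $T\geq3$, $\E[\Rl]\leq B_T$. If $t_0\leq d$ and $\Delta_{\min}^2\leq8m^2\max_iC^{(ii)}$, then also $\E[R_T]\leq B_T$.
\end{corollary}
\begin{proof}
Since $1+\log(8m)\leq3.1+1.6\ell\leq5\ell^2$, the first term of Theorem~\ref{th:main} is at most half of the first term of $B_T$. The other two terms are at most their counterparts. This proves the first claim.

The second claim is trivial for $T=3$. For $T\geq4$ we have $f(T)\geq m/5$, hence $8mC^{(ii)}\leq40f(T)\Gamma^{(ii)}$. The second term of Theorem~\ref{th:main} then fits in the unused half of the first term of $B_T$. The second term of $B_T$, which is at least $d\Delta_{\max}$, is left to pay for the initialization.
\end{proof}

One can always arrange that $t_0\leq d$, and the condition on $\Delta_{\min}$ holds for rewards in $[0,1]$ as soon as $\max_iC^{(ii)}\geq1/8$.

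\begin{corollary}\label{cor:free}
Write the bound of Theorem~\ref{th:main} as $\sum_iK_i/\Di+2\Delta_{\max}$, where $K_i$ is the coefficient displayed there. Then $\E[\Rl]\leq2\sqrt{T\sum_iK_i}+2\Delta_{\max}$.
\end{corollary}
\begin{proof}
Let $\Delta>0$. The stages with $\Delta_t<\Delta$ cost at most $T\Delta$. The proof below uses $\Di$ only as a lower bound on the gaps of the stages that it counts. It therefore applies to the remaining stages with $\Delta$ in place of every $\Di$. Minimize $T\Delta+\sum_iK_i/\Delta$ over $\Delta$.
\end{proof}

\subsection{Comparison with other analyses}

A proof of the theorem has two main tasks: to show that the index of $A^*$ is an upper confidence bound, and to sum the exploration terms. The shortest earlier route known to us takes the first from \cite{dp} and the second from Liu et al.\ \cite{liu}.

For the confidence bound, \cite{dp} splits the $m$ counters of $A^*$ into geometric cells (peeling). In each cell it passes to a self-normalized vector norm, applies the Gaussian mixture of \cite{pena,abbasi} with a covariance fitted to the cell, and bounds a determinant. A union bound over the cells concludes. In later work on unknown covariances, Zhou et al.\ \cite{zhou} keep the peeling, and Perrault et al.\ \cite{perrault} use a covering argument for a different, axis-aligned confidence region.

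Our main simplification is Lemma~\ref{lem:opt}, which replaces these steps by one average over a cube. Its ingredients have precedents. Mixtures that spread their mass over scales go back to Robbins \cite{robbins}, and Kaufmann and Koolen \cite{kk} multiply them across arms that are sampled one at a time. Bounding a mixture from below by Jensen's inequality under a data-dependent law is the PAC-Bayesian method. It was applied to self-normalized sums by Ziemann \cite{ziemann} and by Chugg and Ramdas \cite{chugg}, and the latter use nested uniform laws, as we do. That multiplicative noise produces a diagonal quadratic penalty is familiar from dropout \cite{wager}. What we believe to be new is to identify the regularizer $\lambda\Sigma_\Gamma D_t$ as such a penalty, and the proof that results.

For the exploration terms, \cite{dp} refines the nested events of \cite{kveton}, and then needs a further argument for unequal gaps. We instead subtract a fraction of the gap from each error term. This is the reverse amortization of Wang and Chen \cite{wang}. Liu et al.\ \cite{liu} combined it with piecewise allocation functions, and pointed out that it improves the $\log^2m$ of \cite{dp} to $\log m$. That improvement is theirs. Lemma~\ref{lem:var} is a compact form of their argument, which treats the independent and correlated parts together.

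We apply the same subtraction to the estimation error of the played action, and this is what removes the term in $\Delta_{\min}^{-2}$. Zhou et al.\ \cite{zhou} observed that, because of this term, the argument for the gap-free bound in \cite{dp} only gives a rate $T^{2/3}$. Corollary~\ref{cor:free} recovers the announced rate $\sqrt{T\log T}$.

None of these works is used in the proof below.

\subsection{Regret decomposition}

Let $\T=\{t:t_0<t\leq T,\ \Delta_t>0\}$, and let
\begin{align*}
\G_t=\{t>t_0\text{ and }A^{*\top}\mu>A^{*\top}\hat\mu_t+E_t(A^*)\}
\end{align*}
be the event that the index of the optimal action is too low.

\begin{lemma}\label{lem:dec}
For all $t\in\T$,
\begin{align*}
\Delta_t\leq2\Big(A_t^\top(\hat\mu_t-\mu)-\frac{\Delta_t}4\Big)_++\Delta_{\max}\I\{\G_t\}+2\Big(E_t(A_t)-\frac{\Delta_t}4\Big)_+\:.
\end{align*}
\end{lemma}
\begin{proof}
This is clear on $\G_t$. Otherwise the choice of $A_t$ gives $A^{*\top}\mu\leq A_t^\top\hat\mu_t+E_t(A_t)$, that is, $\Delta_t\leq A_t^\top(\hat\mu_t-\mu)+E_t(A_t)$. Subtract $\Delta_t/2$ from both sides and multiply by $2$.
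\end{proof}

The next three subsections bound these three terms in order. They rely on two facts.
\begin{itemize}
\item[(F1)] For a fixed arm $i$, the counters $n_t^{(i)}$ at the stages $t\in\T$ with $i\in A_t$ are distinct positive integers, and $\Delta_t\geq\Di$ at these stages. Arms with $\Di=+\infty$ have no such stage and are left out of the sums below.
\item[(F2)] For a fixed $u\in\R^d$, the process $\exp(u^\top S_t-\frac12\sum_{s<t}u^\top C_{A_s}u)$ is a supermartingale that starts at $1$. Indeed, $\eta_t$ is independent of $A_t$ and of the past, so \eqref{eq:subg} applies conditionally to the vector $I_{A_t}u$.
\end{itemize}

\subsection{Expected regret from overestimation}

\begin{lemma}\label{lem:over}
$\displaystyle\E\sum_{t\in\T}\Big(A_t^\top(\hat\mu_t-\mu)-\frac{\Delta_t}4\Big)_+\leq4m\sum_{i\in[d]}\frac{C^{(ii)}}{\Di}$.
\end{lemma}
\begin{proof}
Let $\varepsilon_i=\Di/(4m)$. Let $\tau_{i,n}$ be the first stage $t$ with $n_t^{(i)}=n$, and let $Y_{i,n}=S^{(i)}_{\tau_{i,n}}/n$ be the estimation error of arm $i$ after $n$ pulls. By (F1), the sum over $\T$ is at most
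\begin{align*}
\sum_i\sum_{n\geq1}\I\{\tau_{i,n}\leq T\}(Y_{i,n}-\varepsilon_i)_+\:.
\end{align*}
Fix $i$ and let $c=C^{(ii)}$. We may assume $c>0$, since otherwise the arm has no noise. Put $r_n=\sqrt{2n/c}$. Apply (F2) with $r_n/n$ times the $i^{\text{th}}$ basis vector, and stop at $\min\{\tau_{i,n},T\}$. This gives $\E[\I\{\tau_{i,n}\leq T\}e^{r_nY_{i,n}-1}]\leq1$. Since $x_+\leq e^{rx-1}/r$ for all $x\in\R$ and $r>0$,
\begin{align*}
\sum_{n\geq1}\E\big[\I\{\tau_{i,n}\leq T\}(Y_{i,n}-\varepsilon_i)_+\big]
\leq\sum_{n\geq1}\frac{e^{-r_n\varepsilon_i}}{r_n}
\leq\int_0^\infty\frac{e^{-r\varepsilon_i}}{r}\,cr\,dr=\frac c{\varepsilon_i}\:.
\end{align*}
Here we bounded a sum of decreasing terms by an integral and substituted $n=cr^2/2$.
\end{proof}

\subsection{Expected regret from $\G_t$}

If the actions were fixed in advance, a Chernoff bound with a suitable parameter $u$ would control $\G_t$. Here that parameter is random, but the logarithms of its coordinates stay in a fixed interval of length $\frac32\log t$. We average over this range, and the regularizer pays for knowing $u$ only up to a relative error of order $\sqrt\lambda$.

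\begin{lemma}\label{lem:opt}
For all $t\geq3$, $\mathbb{P}\{\G_t\}\leq1/(t\log^2t)$.
\end{lemma}
\begin{proof}
Identify $\R^m$ with the vectors supported on $A^*$, and apply $\exp$ and $\log$ to them coordinatewise. For $v\in\R_+^m$, let
\begin{align*}
M(v)=\exp\Big(-v^\top S_t-\frac12v^\top V_tv\Big)\:.
\end{align*}
For fixed $v$ we have $\E[M(v)]\leq1$, by (F2) and $v^\top C_{A_s}v\leq v^\top\Gamma_{A_s}v$.

Let $\Lambda=\Gamma+\lambda\Sigma_\Gamma$, so that $W_t=\sum_{s<t}\Lambda_{A_s}$, and let $q_0=\Vert A^*\Vert_\Lambda$. If $q_0=0$, the arms of $A^*$ have no noise and $\mathbb{P}\{\G_t\}=0$. Assume $q_0>0$.

\emph{The Chernoff parameter.} On the event $\G_t$, let $w=D_t^{-1}A^*$ and $q=\Vert w\Vert_{W_t}$. The entries of $\Lambda$ are non-negative and $A^*=\sum_{s<t}I_{A_s}w$, so
\begin{align*}
q^2=\sum_{i,j\in A^*}\frac{n_t^{(ij)}\Lambda^{(ij)}}{n_t^{(i)}n_t^{(j)}}\leq q_0^2
\qquad\text{and}\qquad
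q_0\leq\sum_{s<t}\Vert I_{A_s}w\Vert_\Lambda\leq\sqrt t\,q\:.
\end{align*}
Let $u=\sqrt{2f(t)}\,w/q$. As $w\in[1/t,1]^m$, we have $\log u\in L^m$ for the deterministic interval $L=\log(\sqrt{2f(t)}/q_0)+[-\log t,\frac12\log t]$. The event $\G_t$ says that $-w^\top S_t>\sqrt{2f(t)}\,q$. Hence
\begin{align}\label{eq:chernoff}
-u^\top S_t-\frac12u^\top W_tu>2f(t)-f(t)=f(t)\:.
\end{align}

\emph{The perturbation.} Let $J$ be the interval of length $h=\sqrt{12\lambda}$ on which $e^x$ has average $1$. The average of $e^{2x}$ on $J$ is
\begin{align*}
\frac{(e^{2h}-1)/(2h)}{((e^h-1)/h)^2}=\frac h2\coth\frac h2\leq1+\frac{h^2}{12}=1+\lambda\:,
\end{align*}
because $x\cosh x\leq(1+x^2/3)\sinh x$ for $x\geq0$, as one sees on the Taylor coefficients. Let $\xi$ be uniform on $J^m$, let $U=e^{\log u+\xi}$, and write $\E_\xi$ for the average over $\xi$ alone. Under $\E_\xi$ the coordinates $U^{(i)}$ are independent, with mean $u^{(i)}$ and variance at most $\lambda(u^{(i)})^2$. Therefore
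\begin{align}\label{eq:key}
\E_\xi[U^\top V_tU]\leq u^\top V_tu+\lambda u^\top\Sigma_{V_t}u=u^\top W_tu\:.
\end{align}
By \eqref{eq:chernoff} and \eqref{eq:key}, $\E_\xi[\log M(U)]\geq f(t)$.

\emph{The mixture.} Define, on the whole probability space,
\begin{align*}
Z=h^{-m}\int_{(L+J)^m}M(e^x)\,dx\:.
\end{align*}
On $\G_t$, the domain of integration contains the cube $\log u+J^m$, so Jensen's inequality gives $Z\geq\E_\xi[M(U)]\geq e^{f(t)}$. On the other hand, the domain is deterministic, so $\E[Z]\leq(1+\frac{3\log t}{2h})^m$ by Fubini's theorem. By the Cauchy--Schwarz inequality and $\log^2t\geq6/5$,
\begin{align*}
\Big(1+\frac{3\log t}{2h}\Big)^2\leq\Big(1+\frac e\lambda\Big)\Big(1+\frac{3\log^2t}{16e}\Big)\leq\Big(1+\frac e\lambda\Big)\log^2t\:.
\end{align*}
Markov's inequality now gives
\begin{align*}
\mathbb{P}\{\G_t\}\leq\Big(1+\frac e\lambda\Big)^{m/2}(\log t)^me^{-f(t)}=\frac1{t\log^2t}\:.
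\end{align*}
\end{proof}

\subsection{Summing the exploration terms}

\begin{lemma}\label{lem:var}
On every run of the algorithm,
\begin{align*}
\sum_{t\in\T}\Big(E_t(A_t)-\frac{\Delta_t}4\Big)_+\leq4f(T)\sum_{i\in[d]}\frac{\Gamma^{(ii)}}{\Di}\Big((\lambda+1-\gamma)(1+\log(8m))+8\gamma m\Big).
\end{align*}
\end{lemma}
\begin{proof}
Let $a_i=2f(T)(\lambda+1-\gamma)\Gamma^{(ii)}$ and $b_i=2f(T)\gamma\Gamma^{(ii)}$. Fix $t\in\T$, and for $i\in A_t$ let $x_i=(a_i/n_t^{(i)})^{1/2}$ and $y_i=(b_i/n_t^{(i)})^{1/2}$. As in \cite{dp}, the definition of $\gamma$ and the inequality $n_t^{(ij)}\leq(n_t^{(i)}n_t^{(j)})^{1/2}$ give
\begin{align*}
E_t(A_t)^2=2f(t)\Big(\sum_{i\in A_t}\frac{\lambda\Gamma^{(ii)}}{n_t^{(i)}}+\sum_{i,j\in A_t}\frac{n_t^{(ij)}\Gamma^{(ij)}}{n_t^{(i)}n_t^{(j)}}\Big)\leq\Vert x\Vert_2^2+\Vert y\Vert_1^2\:.
\end{align*}
Thus $E_t(A_t)\leq\Vert x\Vert_2+\Vert y\Vert_1$. Write $x=x'+x''$, where $x'$ keeps the coordinates larger than $\Delta_t/2$. The triangle and AM--GM inequalities give
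\begin{align*}
\Vert x\Vert_2\leq\Vert x'\Vert_1+\frac{\Delta_t}8+\frac{2\Vert x''\Vert_2^2}{\Delta_t}
=\frac{\Delta_t}8+\sum_{i\in A_t}\min\Big\{x_i,\frac{2x_i^2}{\Delta_t}\Big\}\:.
\end{align*}
Let $\theta_i=\Di/(16m)$, so that $\sum_{i\in A_t}2\theta_i\leq\Delta_t/8$. Using $\Delta_t\geq\Di$ in the minimum, we obtain $(E_t(A_t)-\Delta_t/4)_+\leq\sum_{i\in A_t}g_i(n_t^{(i)})$, where
\begin{align*}
g_i(n)=\Big(\min\Big\{\sqrt{\frac{a_i}n},\frac{2a_i}{n\Di}\Big\}-\theta_i\Big)_++\Big(\sqrt{\frac{b_i}n}-\theta_i\Big)_+\:.
\end{align*}
By (F1), the sum over $\T$ is at most $\sum_i\sum_{n\geq1}g_i(n)$. Any sequence $(p_n)$ satisfies $\sum_n(p_n-\theta)_+=\int_\theta^\infty\#\{n:p_n>z\}\,dz$, hence
\begin{align*}
\sum_{n\geq1}g_i(n)&\leq\int_{\theta_i}^\infty\Big(\min\Big\{\frac{a_i}{z^2},\frac{2a_i}{z\Di}\Big\}+\frac{b_i}{z^2}\Big)dz\\
&=\frac{2a_i(1+\log(8m))+16mb_i}{\Di}\:,
\end{align*}
where we split the integral at $z=\Di/2$. Summing over $i$ gives the claim.
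\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Sum Lemma~\ref{lem:dec} over $t\in\T$ and take expectations. Lemmas~\ref{lem:var} and~\ref{lem:over}, each multiplied by $2$, give the first two terms of the bound. Lemma~\ref{lem:opt} gives the third, since $\sum_{t\geq3}1/(t\log^2t)\leq1/\log2<2$.
\end{proof}

\section{Conclusion}

We derived the regret bound of OLS-UCB from one pathwise decomposition and the basic exponential supermartingale. Inequality~\eqref{eq:key} also explains the form of the algorithm: $\lambda$ bounds the variance of a relative error on each coordinate of the Chernoff parameter, and the term $m\log\log t$ in $f(t)$ is the price of locating these $m$ coordinates on a logarithmic scale.

When $\gamma=0$, a factor $\log m$ still separates Theorem~\ref{th:main} from the lower bound of \cite[Theorem~1]{dp}. It comes only from the integral of $1/z$ in Lemma~\ref{lem:var}. Our argument does not decide whether OLS-UCB actually suffers this factor.

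\end{document}
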